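\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem*{main}{Main Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}

\begin{document}
\title{Outlier detection and CM points on compact Shimura curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M$ be a closed hyperbolic surface defined by a maximal order in a quaternion division algebra over $\mathbb{Q}$, and let $-\Delta\phi_k=\lambda_k\phi_k$ be its Hecke eigenbasis. We study the outlier detector of Cheng, Mishne and Steinerberger, normalized in $L^q$ with $2\le q\le 4$ instead of $L^\infty$:
$$ f_N(z)=\sum_{1\le k\le N}\frac{1}{\sqrt{\lambda_k}}\frac{|\phi_k(z)|}{\|\phi_k\|_{L^q(M)}}.$$
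We prove that $f_N(z)=o(\sqrt N)$ if and only if $z$ is a CM point. The function is comparable to $\sqrt N$ on the whole surface, except in narrow wells around CM points of small discriminant, where it drops by a power of $\log N$. For large $N$, every global minimum lies in such a well. Outside the wells, $f_N$ is comparable to the sum of the distances to the first $N$ nodal sets.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Introduction.}
Cheng, Mishne and Steinerberger \cite{cms} observed that the extrema of
$$\sum_{k\le N}\frac{1}{\sqrt{\lambda_k}}\frac{|\phi_k(x)|}{\|\phi_k\|_{L^\infty}}$$
tend to sit at points that are distinguished for some other reason. On the interval and the square there are local minima at rational points \cite{stein,cms}. On sonar images and meshes the sum picks out outliers. The proofs in these papers use explicit trigonometric eigenfunctions, and they show that a point already known to be special is detected. This leaves a basic question.

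\begin{quote}
\textbf{Question.} Does the sum single out anything on a manifold whose eigenfunctions are chaotic? If so, exactly which points does it find?
\end{quote}

We answer this for a family of hyperbolic surfaces, with the $L^\infty$-norm replaced by an $L^q$-norm, a variant suggested in \cite[\S 5.4]{cms}. The points found are the points with complex multiplication, which arithmetic geometers call the \emph{special points} of the surface.

\subsection{Number theory on a hyperbolic surface.}
Let $B\subset M_2(\mathbb R)$ be an indefinite quaternion division algebra over $\mathbb Q$ of discriminant $D$. Let $\OO$ be a maximal order and $\OO^1$ its group of elements of determinant $1$. We assume throughout that $\OO^1/\{\pm1\}$ is torsion-free, so that
$$M=\OO^1\backslash\mathbb H$$
is a closed hyperbolic surface. For example, $D=26$ gives a surface of genus $2$.

Let $\phi_0,\phi_1,\dots$ be the real orthonormal basis of joint eigenfunctions of the Laplacian and the Hecke operators, with $0=\lambda_0<\lambda_1\le\lambda_2\le\dots$. Fix $2\le q\le4$ and put
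$$ f_N(z)=\sum_{1\le k\le N}\frac{1}{\sqrt{\lambda_k}}\frac{|\phi_k(z)|}{\|\phi_k\|_{L^q(M)}}.$$

A point $w$ is a \emph{CM point} if it is fixed by the nonzero elements of an imaginary quadratic field $E\subset B$. We write $-d_w$ for the discriminant of the order $\OO_w=\OO\cap E$. The CM points are countable and dense, and $\sqrt{d_w}$ plays the role of a denominator. Since $\phi_N$ has wavelength about $N^{-1/2}$, we measure how special a point $z$ looks to the first $N$ eigenfunctions by
$$H_N(z)=\min_{w~\mathrm{CM}}\ \sqrt{d_w}\,\bigl(1+\sqrt N\dist(z,w)\bigr).$$
Implicit constants depend only on $M$ unless indicated otherwise.

\begin{main}
Let $M$, $\phi_k$ and $2\le q\le 4$ be as above. There is an absolute constant $\delta>0$ such that, for all sufficiently large $N$ and all $z\in M$,
\begin{align*}
f_N(z)&\asymp\sqrt N&&\text{if } H_N(z)\ge(\log N)^3,\\
f_N(z)&\lesssim\sqrt N(\log N)^{-\delta}&&\text{if } H_N(z)\le(\log N)^{\delta}.
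\end{align*}
Moreover,
$$\lim_{N\to\infty}\frac{f_N(z)}{\sqrt N}=0\qquad\text{if and only if $z$ is a CM point.}$$
For large $N$, every global minimum of $f_N$ lies within $(\log N)^3/\sqrt N$ of a CM point $w$ with $d_w\le(\log N)^6$.
\end{main}

Squares of eigenfunctions show nothing of the kind. The local Weyl law \cite{horm} gives
\begin{equation}\label{weyl}
\sum_{k\le N}\phi_k(z)^2=\frac{N}{\vol M}+O(\sqrt N),\qquad \lambda_N\asymp N,
\end{equation}
uniformly in $z$.

\subsection{Organization.}
\S 2 states the three results from which the Main Theorem follows and compares them with earlier work. The proofs are in \S 3, and \S 4 discusses what remains open.

\section{Three Results}
All three results concern the surface $M$, the Hecke basis and the range of $q$ fixed in \S 1.2.

\subsection{Near a CM point.}
\begin{theorem}\label{t1}
There is an absolute constant $\delta>0$ such that $f_N(z)\lesssim\sqrt N(\log N)^{-\delta}$ whenever $N$ is sufficiently large and $H_N(z)\le(\log N)^\delta$.
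\end{theorem}

Hecke eigenfunctions are known to behave unusually at a fixed CM point. Mili\'cevi\'c \cite{mil} showed that some of them are very large there. Chatzakos, Cherubini, Lester and Risager \cite{cclr} obtained a logarithmic saving in $\sum|\phi_k(w)\phi_k(w')|$ for two fixed Heegner points of different discriminants on the modular surface. They use Waldspurger's formula and the fractional moment method of Radziwi\l\l{} and Soundararajan \cite{rs}; see also \cite{bb}. The same mechanism drives Theorem \ref{t1}. We run it directly on the pre-trace formula, which lets the discriminant grow and lets $z$ move a growing number of wavelengths away from $w$.

\subsection{A fourth moment without loss.}
The converse is the main new point: we have to show that \emph{no other} point behaves in this way. For $k\ge1$, let $\pi_k$ be the Jacquet--Langlands transfer of $\phi_k$ to $\mathrm{GL}_2$. Put
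$$L_k=L(1,\sym^2\pi_k),\qquad \mathcal E_N(z)=1+(\log N)^2\,\frac{\log (2H_N(z))}{H_N(z)}.$$

\begin{theorem}\label{t2}
For all $N\ge2$ and all $z\in M$,
$$\frac1N\sum_{1\le k\le N}L_k\,\phi_k(z)^4\lesssim\mathcal E_N(z).$$
In particular, the left-hand side is bounded when $H_N(z)\ge(\log N)^3$.
\end{theorem}

The idea of realizing a fourth moment as the norm of a theta function, and bounding that norm by counting pairs of quaternions with equal determinant, is due to Steiner, Khayutin and Nelson \cite{ks,kns}. Those papers treat the weight and level aspects. Steiner \cite{st3} treats Maass forms in the eigenvalue aspect, where the optimal dependence is conditional on a counting estimate. Assing and Humphries \cite{ah} bound the fourth moment at Heegner points of $\Gamma_0(n)\backslash\mathbb H$ with the large sieve.

For our purpose even a bound $N^\varepsilon$ at every point would not suffice, because the effect in Theorem \ref{t1} is only logarithmic. We need to know where every logarithm comes from. We reduce the count to pairs of orthogonal lattice vectors in a thin slab, and show that logarithms arise only when the slab is close to a rational plane.

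\subsection{Away from CM points.}
It is asked in \cite[\S 5.2]{cms} how $f_N$ compares with the geometric quantity
$$G_N(z)=\sum_{1\le k\le N}\dist\bigl(z,\{\phi_k=0\}\bigr).$$

\begin{theorem}\label{t3}
There is $c=c(M)>0$ such that, for all sufficiently large $N$ and all $z\in M$, at least $cN\mathcal E_N(z)^{-2}$ of the indices $1\le k\le N$ satisfy $|\phi_k(z)|\ge c$. Moreover,
$$\frac{\sqrt N}{\mathcal E_N(z)^3}\lesssim f_N(z)\lesssim\sqrt N\qquad\text{and}\qquad
\frac{\sqrt N}{\mathcal E_N(z)^3}\lesssim G_N(z)\lesssim\sqrt N.$$
\end{theorem}

So if $H_N(z)\ge(\log N)^3$, a positive proportion of the eigenfunctions are bounded below at $z$, and $f_N(z)\asymp G_N(z)$. This applies for all large $N$ to every $z$ with $\dist(z,w)\gtrsim_z d_w^{-A}$ for some $A>0$ and all CM points $w$. Also $f_N\gtrsim\sqrt N(\log N)^{-6}$ everywhere, so the drop in Theorem \ref{t1} cannot exceed a power of $\log N$.

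\section{Proofs}
\subsection{Preliminaries.}
We refer to \cite{voight} for quaternion algebras and to \cite{is} for Hecke operators on $M$. Matrices of negative determinant act on $\mathbb H$ through $\bar z$. For $n\neq0$ let
$$T_n\phi(z)=|n|^{-1/2}\sum_{\gamma\in\OO^1\backslash\OO,\ \det\gamma=n}\phi(\gamma z),\qquad T_n\phi_k=a_k(n)\phi_k.$$
The $a_k(n)$ are multiplicative. For $p\nmid D$ we have $a_k(p^j)=X_j(a_k(p))$, where $X_j(2\cos t)=\sin((j+1)t)/\sin t$.

By \cite{jl} and strong multiplicity one, the $\phi_k$ with $k\ge1$ correspond to distinct Maass newforms of squarefree level $D$ and trivial character. They are determined by the numbers $a_k(p)$, $p\nmid D$. Rankin--Selberg theory gives, for fixed $k\geq 1$,
\begin{equation}\label{rankin}
\sum_{1\le n\le x,\ (n,D)=1}a_k(n)^2\sim c_DL_k\,x\qquad(x\to\infty),
\end{equation}
where $c_D>0$ depends only on $D$.

Let $U(z,w)=\sinh^2(\dist(z,w)/2)$. On radial functions, $\Delta=\partial_U\,U(U+1)\,\partial_U$. Let $\Xi_k(U)$ be the radial eigenfunction with eigenvalue $\lambda_k$ and $\Xi_k(0)=1$. We have $|\Xi_k|\le1$, and integrating the differential equation gives
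\begin{equation}\label{sph}
\Xi_k(U)\ge1-\lambda_kU.
\end{equation}
For smooth, rapidly decreasing $\psi$, put $\widehat\psi_k=4\pi\int_0^\infty\psi\,\Xi_k\,dU$. The pre-trace formula reads
\begin{equation}\label{pre}
\sum_{\gamma\in\OO,\ \det\gamma=n}\psi(U(z,\gamma w))=2\sqrt{|n|}\sum_{k\ge0}\widehat\psi_k\,a_k(n)\phi_k(z)\phi_k(w).
\end{equation}

Choose $g_z\in \mathrm{SL}_2(\mathbb R)$ with $g_zi=z$. Given $z,w$, write
$$g_z^{-1}\gamma g_w=\begin{pmatrix}a+c&d+b\\d-b&a-c\end{pmatrix},\qquad\alpha=a+ib,\quad\beta=c+id.$$
For $\gamma\in B\setminus\{0\}$ we then have
\begin{equation}\label{ab}
\det\gamma=|\alpha|^2-|\beta|^2\neq 0,\qquad \min(|\alpha|^2,|\beta|^2)=|\det\gamma|\,U(z,\gamma w).
\end{equation}

Let $\Lambda$ be the lattice of elements of $\OO$ with trace zero. When $w=z$, we write $\alpha=i\ell(v)$ and $\beta=v_\perp\in\mathbb R^2$ for $v\in\Lambda$. The bilinear form
$$\langle u,v\rangle=\ell(u)\ell(v)-u_\perp\cdot v_\perp$$
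does not depend on $z$ and takes values in $\frac12\mathbb Z$. For $v\ne0$, the number $\langle v,v\rangle=\det v$ is a nonzero integer.

An element $m\in\Lambda$ with $\det m>0$ acts as the half-turn about a CM point $w$ with $d_w\le4\det m$, and
\begin{equation}\label{cm}
|\ell(m)|=\sqrt{\det m}\,\cosh\dist(z,w),\qquad |m_\perp|=\sqrt{\det m}\,\sinh\dist(z,w).
\end{equation}
Conversely, every CM point is fixed by some $m\in\Lambda$ with $\det m=d_w$. Since $M$ is compact, it has $O(x^{3/2})$ CM points with $d_w\le x$. If $m,m'$ are half-turns about distinct points $w,w'\in\mathbb H$, then
\begin{equation}\label{sep}
4\det m\,\det m'\,\sinh^2\dist(w,w')=4\langle m,m'\rangle^2-4\det m\,\det m'\ge1.
\end{equation}

\subsection{Proof of Theorem 1.}
Let $T$ be large and $P=\exp(\sqrt{\log T})$. Let $\mathcal P$ be a set of primes $p\le P$ not dividing $D$. We call a probability vector $\nu=(\nu_k)_{k\ge0}$ \emph{regular on $\mathcal P$} if there are probability measures $\nu^{(p)}$ on $[-2,2]$ such that
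$$\sum_k\nu_ka_k(n)=\prod_{p^j\|n}\int X_j\,d\nu^{(p)}+O(T^{-1})$$
for all $1\le n\le T^{1/3}$ composed of primes in $\mathcal P$.

\begin{lemma}\label{tail}
Let $\nu$ be regular on $\mathcal P$ and let $j\in\{1,2\}$. Let $b_p\in[-2,2]$ and $V\ge\max(1,\sum b_p^2)$, and put
$$Y_k=\sum_{p\in\mathcal P}b_p\Bigl(a_k(p^j)-\int X_j\,d\nu^{(p)}\Bigr).$$
Then $\nu\{k:|Y_k|\ge y\}\lesssim e^{-c_0y^2/V}$ for $0\le y\le(\log T)^{1/5}$, where $c_0>0$ is absolute.
\end{lemma}
\begin{proof}
Let $1\le r\le(\log T)^{2/5}$ be an integer. The Hecke relations express $Y_k^{2r}$ as a linear combination of the $a_k(n)$ with $n\le P^{4r}=T^{o(1)}$. The absolute values of the coefficients sum to at most $(CP)^{2r}=T^{o(1)}$. The same identity holds if the $a_k(p)$ are replaced by independent random variables with laws $\nu^{(p)}$.

Hence $\sum_k\nu_kY_k^{2r}$ differs by $o(1)$ from the $2r$-th moment of a sum of independent centered variables bounded by $6|b_p|$. By Hoeffding's inequality it is at most $(C'rV)^r$, with $C'\ge 1$ absolute. Apply Markov's inequality with $r=\lfloor y^2/(eC'V)\rfloor$. If this is $0$, the claim is trivial.
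\end{proof}

Fix a smooth $\chi\ge0$ on $[0,\infty)$ supported in $[0,1/4]$, with $\chi(0)>0$. Let $\psi_0$ be the multiple of $\chi(T^2U)$ with integral $1$ over $\mathbb H$, and let $\psi=\psi_0*\psi_0$. Then $\psi$ vanishes at distances greater than $2/T$, and $0\le\psi\le\psi(0)\asymp T^2$. The weights $\omega_k=\widehat\psi_k$ are squares, and \eqref{sph} gives $\omega_k\ge1/2$ when $\lambda_k\le T^2$.

\begin{lemma}\label{planch}
We have $\sum_k\omega_k\asymp T^2$. The vector $\mu_k=\omega_k/\sum_l\omega_l$ is regular on every $\mathcal P$, with $\int X_1\,d\mu^{(p)}=0$ and $\int X_2\,d\mu^{(p)}=1/p$.
\end{lemma}
\begin{proof}
Put $w=z$ in \eqref{pre}, with $1\le n\le T^{1/3}$, and integrate over a compact fundamental domain. Only $O(n^2)$ elements $\gamma$ occur, since their entries are $O(\sqrt n)$.

Suppose a nonscalar $\gamma$ contributes at $z$. By \eqref{ab}, the vector $m=2\gamma-\operatorname{tr}\gamma\in\Lambda$ has $|m_\perp|\lesssim\sqrt n/T$. This forces $\det m\ge1$, and by \eqref{cm} the point $z$ is within $O(\sqrt n/T)$ of the fixed point of $m$. So $\gamma$ contributes $O(n)$ to the integral, and
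$$\sum_k\omega_ka_k(n)=\vol(M)\,\psi(0)\,\frac{\mathbf 1_{n\text{ is a square}}}{\sqrt n}+O(n^{5/2}).$$
The $X_j$ are orthonormal for the semicircle law. We can therefore take $\mu^{(p)}$ to be the Plancherel measure, which has the positive density $\sum_jp^{-j}X_{2j}$ with respect to that law.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Let $H=C(\log T)^\delta$, where $C\geq 1$ depends only on $M$. Suppose that $z,w\in\mathbb H$, that $w$ is CM, and that $\sqrt{d_w}(1+T\dist(z,w))\le H$. We will show
\begin{equation}\label{goal}
\sum_k\omega_k|\phi_k(z)|\lesssim T^2(\log T)^{-\delta}.
\end{equation}
Since $\|\phi_k\|_{L^q}\gtrsim1$, the theorem follows by summing over dyadic $T$ between $N^{1/4}$ and $\sqrt{\lambda_N}$. The lower frequencies contribute $O(N^{1/4})$ to $f_N$, by \eqref{weyl} and Cauchy--Schwarz.

\emph{Step 1: decomposition into periods.} Identify $E\otimes\mathbb R\subset M_2(\mathbb R)$ with $\mathbb C$, so that $e^{it}$ acts as a rotation about $w$. The units of $\OO_w$ are $\pm1$. Let $h\le d_w\le H^2$ be its class number. Let $\fa,\fb$ run through representatives of its invertible ideal classes, one of which is $\OO_w$.

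Left ideals of $\OO$ are principal (Eichler), and $\OO$ has units of determinant $-1$. So $\OO\fa=\OO\gamma_\fa$ with $\det\gamma_\fa=\mathrm N\fa$, and we take $\gamma_{\OO_w}=1$. For each even $j$ there are exactly $h$ characters $\xi$ of the group of invertible fractional ideals with $\xi(x\OO_w)=(x/|x|)^j$. For such $\xi$, define
$$\Pi_\xi(k)=\frac1h\sum_\fa\overline{\xi(\fa)}\int_0^{2\pi}\phi_k(\gamma_\fa e^{it}z)\,e^{-ijt}\,\frac{dt}{2\pi}.$$
The sum of $\Pi_\xi(k)$ over these $h$ characters is the $j$-th Fourier coefficient $c_j(k)$ of $t\mapsto\phi_k(e^{it}z)$. The odd coefficients vanish, and $\phi_k(z)=\sum_jc_j(k)$.

Let $\kappa(t)=\psi(U(z,e^{it}z))$. This is the inner product in $L^2(\mathbb H)$ of the two translates of $\psi_0$ centered at $z$ and at $e^{it}z$. So its Fourier coefficients $\kappa_j$ are nonnegative, and
\begin{equation}\label{kappa}
\sum_j\kappa_j\lesssim T^2,\qquad\sum_jj^2\kappa_j=-\kappa''(0)\lesssim T^4\dist(z,w)^2\le T^2H^2.
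\end{equation}

\emph{Step 2: Hecke eigenvalues weighted by a period.} Apply \eqref{pre} at the points $\gamma_\fb e^{it}z$ and $\gamma_\fa e^{it'}z$, with $1\le n\le T^{1/3}$. If $\gamma$ contributes, then
$$\dist(\gamma_\fb w,\gamma\gamma_\fa w)\le(2H+2)/T.$$
The element $m_\fa=\gamma_\fa\sqrt{-d_w}\,\gamma_\fa^{-1}$ lies in $\Lambda$. The two points above are fixed by $m_\fb$ and by $n\gamma m_\fa\gamma^{-1}\in\Lambda$, which have determinants $d_w$ and $n^2d_w$. By \eqref{sep} the points coincide.

Hence $\gamma=\gamma_\fb x\gamma_\fa^{-1}$ with $x\in E^\times$. Such an element lies in $\OO$ exactly when the ideal $x\fb\fa^{-1}$ is integral, and its determinant is the norm of that ideal. It contributes $\kappa(\arg x+t'-t)$. As $\fa,\fb,x$ vary, each invertible integral ideal of norm $n$ occurs $2h$ times. Integrating in $t,t'$ gives
\begin{equation}\label{rel}
\sum_k\omega_ka_k(n)|\Pi_\xi(k)|^2=\frac{\kappa_j}{h}\,\frac{\theta_\xi(n)}{\sqrt n},\qquad\text{where}\quad\theta_\xi(n)=\sum_{\mathrm N\mathfrak c=n}\xi(\mathfrak c).
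\end{equation}
The case $n=1$, $\fa=\fb=\OO_w$ also gives
\begin{equation}\label{orth}
\sum_k\omega_kc_j(k)\overline{c_{j'}(k)}=\kappa_j\mathbf 1_{j=j'}.
\end{equation}

Fix $\xi$ with $|j|\le H^2$ and $\kappa_j>0$, and put $\nu_k=h\,\omega_k|\Pi_\xi(k)|^2/\kappa_j$. Let $\mathcal P$ consist of the primes $p\le P$ that split in $E$ and do not divide $Dd_w$. On products of these primes $\theta_\xi$ is multiplicative, with $\theta_\xi(p)\in[-2,2]$ and $\theta_\xi(p^l)=X_l(\theta_\xi(p))$. By \eqref{rel}, $\nu$ is regular on $\mathcal P$. The density of $\nu^{(p)}$ with respect to the semicircle law is $\sum_lp^{-l/2}X_l(\theta_\xi(p))X_l$. It is positive because, for $0<r<1$,
$$\sum_{l\ge0}r^lX_l(2\cos t)X_l(2\cos t')=\frac{1-r^2}{|1-re^{i(t+t')}|^2\,|1-re^{i(t-t')}|^2}.$$

\emph{Step 3: $\mu$ and $\nu$ are nearly singular.} Let $b_p=\theta_\xi(p)/\sqrt p$ and $V=\sum_{p\in\mathcal P}b_p^2$, so that $V\le4\log\log T$. For $p=\mathfrak p\bar{\mathfrak p}$ we have $\theta_\xi(p)^2=2+\xi^2(\mathfrak p)+\xi^2(\bar{\mathfrak p})$. With $s=1+1/\log P$ and $\chi_E$ the quadratic character of $E$, it follows that
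$$V\ge\log|\zeta(s)L(s,\chi_E)L(s,\xi^2)|-C_1\log H-O(1).$$

We use the classical bound $|L(s,\cdot)|\gtrsim Q^{-C_2}$ for $1<s\le2$. It holds for Dirichlet characters and for unitary Hecke characters of imaginary quadratic fields, where $Q$ bounds the analytic conductor including the discriminant. It follows from the standard zero-free region and the effective bound for an exceptional zero \cite[Ch.~5]{ik}. Here $Q\lesssim H^6$, and $C_1,C_2$ are absolute. Since $\zeta(s)\ge\log P$, we get $V\ge\frac14\log\log T$ if $\delta$ is a small enough absolute constant.

Let $A=\{k:\sum_pb_pa_k(p)\ge V/2\}$. The centering of this sum in Lemma \ref{tail} is $0$ for $\mu$ and $V$ for $\nu$. So $\mu(A)+\nu(A^c)\lesssim e^{-c_0V/4}$, and Cauchy--Schwarz gives
$$\sum_k\sqrt{\mu_k\nu_k}\le\mu(A)^{1/2}+\nu(A^c)^{1/2}\lesssim(\log T)^{-c_1},\qquad c_1=c_0/32.$$
In other words,
$$\sum_k\omega_k|\Pi_\xi(k)|\lesssim T\sqrt{\kappa_j/h}\,(\log T)^{-c_1}.$$
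By \eqref{rel}, this also holds when $\kappa_j=0$.

We sum over all $\xi$ with $|j|\le H^2$, and bound the remaining $j$ by \eqref{orth} and Cauchy--Schwarz. With \eqref{kappa} this yields
\begin{align*}
\sum_k\omega_k|\phi_k(z)|&\lesssim \frac{T\sqrt h}{(\log T)^{c_1}}\sum_{|j|\le H^2}\sqrt{\kappa_j}+T\Bigl(\sum_{|j|>H^2}\kappa_j\Bigr)^{1/2}\\
&\lesssim T^2\Bigl(\frac{H^2}{(\log T)^{c_1}}+\frac1H\Bigr).
\end{align*}
This is \eqref{goal}, provided that also $\delta\le c_1/3$.
\end{proof}

\subsection{Proof of Theorem 2.}
Fix $z$, and take $w=z$ in \eqref{ab}. For $\rho>0$ define
$$\|\gamma\|_\rho^2=|\alpha|^2+\rho^{-2}|\beta|^2,\qquad\eta(\rho)=\min_{0\ne m\in\Lambda}\|m\|_{1/\rho}.$$
On $\Lambda\otimes\mathbb R$, the norms $\|\cdot\|_\rho$ and $\|\cdot\|_{1/\rho}$ are dual with respect to $\langle\cdot,\cdot\rangle$. Nonzero vectors of $\Lambda$ have $\|v\|_1\ge1$. The function $\eta$ is nondecreasing, and
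\begin{equation}\label{eta}
\eta(1)\ge1,\qquad\eta(\rho')\ge\min(1,\rho'/\rho)\,\eta(\rho),\qquad\eta(\sqrt{\lambda_N})\gtrsim H_N(z).
\end{equation}
For the last bound, use \eqref{cm} if the minimizing $m$ has $\det m>0$. Otherwise $|m_\perp|\ge1$, and it suffices to note that $H_N(z)\lesssim\sqrt N$.

\begin{lemma}\label{lattice}
Let $\rho,s>0$. If the ball $\|v\|_\rho\le s$ contains two independent vectors of $\Lambda$, then it contains
$$\lesssim s^2\rho^2/\eta(\rho)+s^3\rho^2$$
vectors of $\Lambda$. Otherwise it contains at most two primitive vectors. For primitive $m\in\Lambda$, it contains $\lesssim1+s^2\rho^2/\|m\|_{1/\rho}$ primitive vectors orthogonal to $m$.
\end{lemma}
\begin{proof}
In the norm $\|\cdot\|_\rho$, the lattice $\Lambda$ has covolume $\asymp\rho^{-2}$. Every rational plane is $m^\perp$ for a primitive $m$, and $\langle m,\Lambda\rangle=c_m\mathbb Z$ with $c_m\asymp1$. So $\Lambda\cap m^\perp$ has covolume $\asymp\rho^{-2}\|m\|_{1/\rho}$. If the points of a lattice in a centered ball span the ambient space, their number is at most a constant times volume divided by covolume (Blichfeldt). Apply this in dimensions two and three.
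\end{proof}

The next lemma locates the logarithms.

\begin{lemma}\label{pairs}
For $\rho,R\ge1$, let $Z(R)$ be the sum of $(\|u\|_\rho^2+\|v\|_\rho^2)^{-1}$ over all $(u,v)\in\Lambda^2\setminus\{(0,0)\}$ with $\langle u,v\rangle=0$ and $\|u\|_\rho,\|v\|_\rho\le R$. Then
$$Z(R)\lesssim R^3\rho^2\Bigl(1+\frac{(\log2\rho)^2}{\eta(\rho)}\Bigr).$$
\end{lemma}
\begin{proof}
Write $\|\cdot\|=\|\cdot\|_\rho$, $\eta=\eta(\rho)$ and $\mathcal L=\log(2R\rho)$. A star restricts a sum to primitive vectors. Nonzero vectors have norm at least $1/\rho$. By Lemma \ref{lattice}, the terms with $u=0$ or $v=0$ contribute
$$\lesssim\sideset{}{^*}\sum_{\|v\|\le R}\frac1{\|v\|^2}\lesssim\sum_{\substack{1/\rho\le s\le 2R\\ s\text{ dyadic}}}\frac1{s^2}\Bigl(1+\frac{s^2\rho^2}\eta+s^3\rho^2\Bigr)\lesssim\rho^2\Bigl(R+\frac{\mathcal L}\eta\Bigr).$$

Every other pair is $(lu,l'v)$ with $l,l'\ge1$ and $u,v$ primitive and orthogonal. Since the form is anisotropic, $u$ and $v$ are independent. By symmetry we may assume $\|v\|\le\|u\|$. The sum over multiples is
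$$\sum_{l\le R/\|u\|}\ \sum_{l'\ge1}\frac1{l^2\|u\|^2+l'^2\|v\|^2}\lesssim\frac{\log(2R/\|u\|)}{\|u\|\,\|v\|}.$$
Group the $u$ by $r/2<\|u\|\le r$, where $r\in\{R,R/2,\dots\}$, and count the $u$ orthogonal to a given $v$ by Lemma \ref{lattice}. The contribution of these pairs is
\begin{equation}\label{two}
\lesssim\sum_r\frac{\log(4R/r)}r\sideset{}{^*}\sum_{\|v\|\le r}\frac1{\|v\|}\Bigl(1+\frac{r^2\rho^2}{\|v\|_{1/\rho}}\Bigr).
\end{equation}
Only radii $r$ whose ball contains two independent vectors occur here. For those $r$,
$$\sideset{}{^*}\sum_{\|v\|\le r}\frac1{\|v\|}\lesssim\frac{r\rho^2}\eta+r^2\rho^2.$$
Indeed, for a shortest vector $\pm v_1$, the ratio $r/\|v_1\|$ is bounded by the number of lattice points in the ball. For every other primitive $v$, the first case of Lemma \ref{lattice} applies at radius $\|v\|$, and we sum dyadically. So the term $1$ in \eqref{two} contributes $\lesssim\rho^2(R+\mathcal L^2/\eta)$.

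The other term in \eqref{two} contributes $\lesssim R\rho^2Z'$, where
$$Z'=\sideset{}{^*}\sum_{\|v\|\le R}\frac1{\|v\|_\rho\|v\|_{1/\rho}}.$$
There are $O(R)$ vectors with $|v_\perp|\le1$ in this sum, and each contributes at most $\|v\|_1^{-2}\le1$. Group the others by $b/2<|v_\perp|\le b$ and $s/2<\|v\|\le s$. Here $b\ge2$ and $b/(2\rho)\le s\le2R$ are powers of two.

The vectors in a group satisfy $\|v\|_{b/s}\le2s$ and $\|v\|_{1/\rho}\ge\rho b/2$. By \eqref{eta}, $\eta(b/s)\ge b\eta/(2s\rho)$. Applying Lemma \ref{lattice} with parameter $b/s$, we find that the group contributes
$$\lesssim\frac1{sb\rho}\Bigl(1+\frac{b^2}{\eta(b/s)}+sb^2\Bigr)\lesssim\frac1{sb\rho}+\frac1\eta+\frac b\rho.$$
The first term sums to $\lesssim\sum_bb^{-2}\lesssim1$. The second sums to $\lesssim\mathcal L^2/\eta$. The third sums to $\lesssim\sum_ss\lesssim R$. Thus $Z'\lesssim R+\mathcal L^2/\eta$, and the lemma follows.
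\end{proof}

\begin{lemma}\label{count}
Let
$$S(\rho)=\sum_{\substack{\gamma,\gamma'\in D^{-1}\OO\setminus\{0\}\\ \det\gamma=\det\gamma'}}\frac{\exp(-\|\gamma\|_\rho^2-\|\gamma'\|_\rho^2)}{\|\gamma\|_\rho^2+\|\gamma'\|_\rho^2}.$$
Then $S(\rho)\lesssim\rho^2(1+(\log2\rho)^2/\eta(\rho))$ for $\rho\ge1$, and $S(\rho)\lesssim1$ for $\rho\le1$.
\end{lemma}
\begin{proof}
Since $S$ is increasing, we may assume $\rho\ge1$. Write
$$2D(\gamma+\gamma')=b+u,\qquad 2D(\gamma-\gamma')=c+v,$$
with $b,c\in\mathbb Z$ and $u,v\in\Lambda$. The determinant condition becomes $bc+\langle u,v\rangle=0$, and
$$b^2+c^2+\|u\|_\rho^2+\|v\|_\rho^2=8D^2(\|\gamma\|_\rho^2+\|\gamma'\|_\rho^2).$$

Consider the solutions for which this quantity is at most $R^2$, and sum its reciprocal. Those with $b=c=0$ give at most $Z(R)$. Each of the others gives at most $1$. For fixed $b,c,v$, any two admissible $u$ differ by a vector orthogonal to $v$ of norm at most $2R$. So there are $\lesssim R^2(1+R^2Z(2R))$ such solutions.

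By Lemma \ref{pairs}, the total is at most a constant times $R^7$ times the claimed bound. Summing over dyadic $R\ge1$, the exponential weight absorbs the power of $R$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
\emph{Step 1: a theta function.} Put $e(x)=e^{2\pi ix}$. For $\tau_1,\tau_2,z,w\in\mathbb H$, let
$$\Theta(\tau_1,\tau_2;z,w)=\sum_{\gamma\in\OO}e(\tau_1|\alpha|^2-\bar\tau_2|\beta|^2).$$
The lattice $(\OO,\det)$ is even, of signature $(2,2)$, determinant $D^2$ and level $D$. Its dual lies in $D^{-1}\OO$. Write $j(\sigma,\tau)$ for the usual factor of automorphy. Siegel's transformation law \cite[Theorem 4.1]{bor} gives, for $\sigma\in \mathrm{SL}_2(\mathbb Z)$,
\begin{equation}\label{mod}
\Theta(\sigma\tau_1,\sigma\tau_2;z,w)=j(\sigma,\tau_1)\overline{j(\sigma,\tau_2)}\sum_{\gamma\in D^{-1}\OO}c_\sigma(\gamma)\,e(\tau_1|\alpha|^2-\bar\tau_2|\beta|^2).
\end{equation}
Here $c_\sigma$ is independent of $\tau_1,\tau_2,z,w$ and satisfies $|c_\sigma|\le1$. For $\sigma\in\Gamma_0(D)$ it is the indicator function of $\OO$. The law is usually stated for $\tau_1=\tau_2$. It extends because both sides are holomorphic in $(\tau_1,\bar\tau_2)$.

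Let $T\ge2$. On $\Gamma_0(D)\backslash \mathrm{SL}_2(\mathbb R)$, with its invariant probability measure, define
$$F(g;z,w)=\frac{-\Delta_z\Theta\bigl(g(i),g(iT^2);z,w\bigr)}{T\,j(g,i)\,\overline{j(g,iT^2)}}.$$
The Laplacian removes the term $\gamma=0$.

We use Iwasawa coordinates $g=n_xa_yr_t$, where $n_xa_y(i)=x+iy$ and $r_t\in \mathrm{SO}(2)$. The points $\tau_1=g(i)$ and $\tau_2=g(iT^2)$ have imaginary parts
$$y_1=y,\qquad y_2=y/\rho^2,\qquad\text{where}\quad\rho^2=T^2\sin^2t+T^{-2}\cos^2t.$$
The number $\zeta=-2\pi i(\tau_1-\bar\tau_2)$ has positive real part, is independent of $x$ and is proportional to $y$. Invariance of the distance between $\tau_1$ and $\tau_2$ gives $|\zeta|=2\pi(T+T^{-1})\sqrt{y_1y_2}$. By \eqref{ab}, a term with $\det\gamma=n$ equals
\begin{equation}\label{term}
e(n\tau_1)\,e^{-n\zeta U(z,\gamma w)}\quad(n>0),\qquad e(n\bar\tau_2)\,e^{-|n|\zeta U(z,\gamma w)}\quad(n<0).
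\end{equation}
So $\Delta_z$ multiplies it by $\zeta^2|\alpha|^2|\beta|^2-\zeta(|\alpha|^2+|\beta|^2)$.

\emph{Step 2: the upper bound.} We have $|\zeta|^2\lesssim T^2y_1y_2$. Since $T^{-1}\le\rho\le T$, we also have $|\zeta|\lesssim T^2\min(y_1,y_2)$. By \eqref{mod}, it follows that for $\sigma\in \mathrm{SL}_2(\mathbb Z)$,
\begin{equation}\label{exp}
F(\sigma n_xa_yr_t;z,z)=\sum_{0\ne\gamma\in D^{-1}\OO}A_\gamma\,e(x\det\gamma),\qquad|A_\gamma|\lesssim\frac y\rho\,e^{-2y\|\gamma\|_\rho^2},
\end{equation}
where $A_\gamma$ does not depend on $x$.

Finitely many translates by $\mathrm{SL}_2(\mathbb Z)$ of the set $\{0\le x\le D^2,\ y\ge1/2\}$ cover the quotient. The measure is a multiple of $y^{-2}dx\,dy\,dt$. Apply Parseval's identity in $x$ and then integrate in $y$. This gives
$$\|F(\cdot\,;z,z)\|_{L^2}^2\lesssim\int_0^{2\pi}\frac{S(\rho)}{\rho^2}\,dt.$$
Now $\int_0^{2\pi}\rho^{-2}dt=2\pi$. Where $\rho\ge1$, \eqref{eta} gives $\eta(\rho)\ge\max(1,\eta(T)|\sin t|)$. By Lemma \ref{count},
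\begin{equation}\label{upper}
\|F(\cdot\,;z,z)\|_{L^2}^2\lesssim1+(\log T)^2\,\frac{\log(2\eta(T))}{\eta(T)}.
\end{equation}

\emph{Step 3: the lower bound.} By \eqref{pre} and \eqref{term},
$$F(g;z,w)=\sum_{k\ge1}F_k(g)\phi_k(z)\phi_k(w),\qquad F_k(n_xa_yr_t)=\sum_{n\ne0}\frac{a_k(n)}{\sqrt{|n|}}W_k(ny,t)\,e(nx),$$
for certain functions $W_k$. For $y>0$,
$$W_k(y,0)=\frac{8\pi\lambda_k}T\,ye^{-2\pi y}\int_0^\infty e^{-2\pi(1+T^2)yU}\,\Xi_k(U)\,dU.$$
For fixed $T$, \eqref{mod} shows that $F$ and all its derivatives in $z,w$ are bounded and tend to $0$ in the cusps. So each $F_k$ is continuous and tends to $0$ in the cusps, and the sum over $k$ converges uniformly.

For $p\nmid D$, the self-adjoint Hecke operator on $L^2(\Gamma_0(D)\backslash \mathrm{SL}_2(\mathbb R))$ sends $\Phi(x,y,t)$ to
$$p^{-1/2}\Bigl(\Phi(px,py,t)+\sum_{b\bmod p}\Phi\bigl((x+b)/p,\,y/p,\,t\bigr)\Bigr).$$
The Fourier expansion shows that it multiplies $F_k$ by $a_k(p)$. Hence the $F_k$ are pairwise orthogonal.

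Let $T/2<\sqrt{\lambda_k}\le T$. By \eqref{sph}, $W_k(y,0)\gtrsim1/T$ for $1\le y\le2$. The closed horocycles $\{n_xa_y\}$ equidistribute in $\Gamma_0(D)\backslash \mathrm{SL}_2(\mathbb R)$ as $y\to0$ \cite{sar}. With \eqref{rankin}, this gives
$$\|F_k\|_{L^2}^2=\lim_{y\to0}\int_0^1|F_k(n_xa_y)|^2dx\gtrsim\frac1{T^2}\liminf_{y\to0}\sum_{1/y\le n\le2/y}\frac{a_k(n)^2}n\gtrsim\frac{L_k}{T^2}.$$
Comparing with \eqref{upper}, we obtain
$$\sum_{T/2<\sqrt{\lambda_k}\le T}L_k\,\phi_k(z)^4\lesssim T^2\Bigl(1+(\log T)^2\,\frac{\log(2\eta(T))}{\eta(T)}\Bigr).$$

Finally, sum over $T=2^{-l}\sqrt{\lambda_N}\ge2$. By \eqref{eta}, the quotient $\log(2\eta(T))/\eta(T)$ is at most $2^l$ times its value at $l=0$, while $T^2\asymp4^{-l}N$. The sum is therefore $\lesssim N\mathcal E_N(z)$. The finitely many remaining eigenfunctions contribute $O(1)$.
\end{proof}

\subsection{Proof of Theorem 3.}
We first remove the weights $L_k$. In level one, bounds of the following type go back to Luo \cite{luo}. We include the standard argument.

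\begin{lemma}\label{neg}
We have $\sum_{1\le k\le N}L_k^{-2}\lesssim N$.
\end{lemma}
\begin{proof}
We may assume that $T=\sqrt{\lambda_N}$ is large. The level is squarefree and the character is trivial, so no $\pi_k$ is dihedral or a twist of another. Hence the $\sym^2\pi_k$ are distinct cuspidal representations of $\mathrm{GL}_3$ \cite{gj,ram}. They have analytic conductor $O(T^2)$, and $L_k\gtrsim1/\log T$ by \cite{ghl}.

We use the zero-density estimate \cite[Theorem 1.1]{ht}. It says that the standard $L$-functions of all cuspidal representations of $\mathrm{GL}_3$ over $\mathbb Q$ with analytic conductor at most $Q$ have, in total, $\lesssim_\varepsilon(QT)^{C(1-\sigma)+\varepsilon}$ zeros in $\operatorname{Re}s\ge\sigma$, $|\operatorname{Im}s|\le T$.

So there is a small absolute $\varepsilon_0>0$ such that, for all but $O(T)$ indices $k$, the function $L(s,\sym^2\pi_k)$ has no zero in $\operatorname{Re}s\ge1-2\varepsilon_0$, $|\operatorname{Im}s|\le T$. The exceptional indices contribute $O(T\log^2T)$.

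For the others, the convexity bound and the Borel--Carath\'eodory theorem give $|\log L(s,\sym^2\pi_k)|\lesssim\log T$ in $\operatorname{Re}s\ge1-\varepsilon_0$, $|\operatorname{Im}s|\le T/2$. Let $x=(\log T)^{1/\varepsilon_0}$. Shifting the contour in $\int\log L(1+s,\sym^2\pi_k)\Gamma(s)x^sds$ to $\operatorname{Re}s=-\varepsilon_0$ gives
$$\log L_k=\sum_{p\le P,\ p\nmid D}\frac{e^{-p/x}}p\,a_k(p^2)+O(1).$$
The higher prime powers contribute $O(1)$ by the Kim--Sarnak bound $p^{7/64}$ for the Satake parameters of $\pi_k$ \cite{kim}.

Thus $\log L_k=Y_k+O(1)$, with $Y_k$ as in Lemma \ref{tail} for $\nu=\mu$, $j=2$ and $V=1$. We know that $-Y_k\le\log\log T+O(1)$ and $\mu_k\gtrsim T^{-2}$. These indices therefore contribute
$$\lesssim T^2\sum_{y\in\mathbb Z,\ 0\le y\le\log\log T+O(1)}e^{2y-c_0y^2}\lesssim N.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem 3]
The upper bound for $f_N$ follows from \eqref{weyl} and Cauchy--Schwarz on dyadic ranges. The upper bound for $G_N$ follows from the classical fact that every disk of radius $C/\sqrt{\lambda_k}$ contains a zero of $\phi_k$.

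Write $\mathcal E=\mathcal E_N(z)$, and let all sums run over $1\le k\le N$. By H\"older's inequality, Theorem \ref{t2} and Lemma \ref{neg},
$$\sum|\phi_k(z)|^{8/3}\le\Bigl(\sum L_k\phi_k(z)^4\Bigr)^{2/3}\Bigl(\sum L_k^{-2}\Bigr)^{1/3}\lesssim N\mathcal E^{2/3}.$$
Let $I$ be the set of $1\le k\le N$ with $\phi_k(z)^2\ge1/(2\vol M)$. By \eqref{weyl} and H\"older's inequality,
$$N\lesssim\sum_{k\in I}\phi_k(z)^2\lesssim|I|^{1/4}(N\mathcal E^{2/3})^{3/4}.$$
So $|I|\gtrsim N\mathcal E^{-2}$, which is the first claim.

The set where $H_N<(\log N)^3$ is covered by $O((\log N)^9)$ disks of radius $(\log N)^3/\sqrt N$. Since $\mathcal E_N\lesssim(\log N)^2$ everywhere, we get $\int_M\mathcal E_N\lesssim1$. Integrating Theorem \ref{t2} and applying H\"older's inequality as above gives $\sum\|\phi_k\|_{L^4}^{8/3}\lesssim N$. Hence at least half of the $k\in I$ satisfy $\|\phi_k\|_{L^q}\lesssim\|\phi_k\|_{L^4}\lesssim\mathcal E$. These indices give $f_N(z)\gtrsim\sqrt N\mathcal E^{-3}$.

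With $T=\sqrt{\lambda_N}$, interior elliptic estimates and \eqref{weyl} give
$$\sum\ \sup_{\dist(\cdot,z)\le1/T}|\nabla\phi_k|^2\lesssim T^4\int_{\dist(\cdot,z)\le2/T}\sum\phi_k^2\lesssim NT^2.$$
So for at least half of the $k\in I$, the gradient is $O(T\mathcal E)$ on this disk. Such a $\phi_k$ has no zero within distance $c'/(T\mathcal E)$ of $z$, for some $c'>0$. This gives $G_N(z)\gtrsim\sqrt N\mathcal E^{-3}$.
\end{proof}

\subsection{Proof of the Main Theorem.}
\begin{proof}
The two estimates are contained in Theorems \ref{t3} and \ref{t1}. If $z$ is CM, then $H_N(z)$ is bounded, so $f_N(z)=o(\sqrt N)$. In particular $\min_Mf_N=o(\sqrt N)$. For large $N$, a global minimum must therefore satisfy $H_N<(\log N)^3$, which gives its location.

Now let $z$ not be CM. As a function of $t=\sqrt N$, the quantity $H=H_N(z)$ is a locally finite minimum of affine functions. If one CM point attains the minimum for all large $t$, then $H\gtrsim_zt$. Otherwise there are arbitrarily large $t$ at which two distinct CM points $w,w'$ attain it. Lift both to $\mathbb H$, as close as possible to a lift of $z$. By \eqref{sep},
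$$\frac1{\sqrt{d_wd_{w'}}}\lesssim\dist(w,w')\le\frac Ht\Bigl(\frac1{\sqrt{d_w}}+\frac1{\sqrt{d_{w'}}}\Bigr).$$
Since $d_w,d_{w'}\le H^2$, this gives $t\lesssim H^2$.

In both cases $H_N(z)\gtrsim N^{1/4}$ for infinitely many integers $N$. For all large such $N$ we have $f_N(z)\asymp\sqrt N$, so $f_N(z)/\sqrt N$ does not tend to $0$.
\end{proof}

\section{Concluding Remarks}
\subsection{Heuristics.}
The proof suggests a way to think about the detector. Up to a constant, $N^{-1}\sum_{k\le N}|\phi_k(z)|$ is the Hellinger affinity $\sum\sqrt{\mu_k\nu_k}$ between two distributions on the spectrum. One is uniform, and the other has weights proportional to $\phi_k(z)^2$. The affinity is small exactly when some test tells the two apart. A CM point is mapped to itself by infinitely many Hecke correspondences. Each of them biases one Hecke eigenvalue slightly, and together the biases form such a test.

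\subsection{The shape of the wells.}
The exponent $3$ in the condition $H_N\ge(\log N)^3$ can be replaced by any number larger than $2$. So the transition occurs when $H_N$ lies between two powers of $\log N$, and we do not know the critical exponent. We locate the global minima to within $(\log N)^3$ wavelengths of a CM point, and do not claim that they sit exactly on one.

\subsection{Distances to nodal sets.}
Theorem \ref{t3} confirms the comparison between $f_N$ and $G_N$ proposed in \cite{cms}, at every point of $M$ outside the wells. Whether $G_N(w)=o(\sqrt N)$ at CM points remains open. Theorem \ref{t1} does not decide this, because most eigenfunctions are also small at the points around $w$.

\subsection{The normalization and the basis.}
Our results do not cover the original normalization $q=\infty$. To transfer them by this argument one would need the typical size of $\|\phi_k\|_{L^\infty}$ to within a small power of $\log\lambda_k$. The Hecke basis is unique up to signs and the ordering within an eigenspace, and the results hold for every such choice. If the spectrum of $M$ has multiplicities, we make no claim about other eigenbases.

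\end{document}
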